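\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Coresets for Classification -- Beyond the Imbalance Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct $(1\pm\epsilon)$ coresets for linear classification with $\tilde O(d\cdot\min\{\sqrt{\mu\theta},\theta^2\}/\epsilon^2)$ points. Here $\mu$ is the standard imbalance parameter of the data, and $\theta\le 1+\mu$ is a new parameter that measures how much two good classifiers can disagree. The construction takes polynomial time, and one sample serves the logistic loss, the hinge loss and all other convex hinge-like losses. Earlier bounds were $\tilde O(d\mu^2/\epsilon^2)$ for hinge-like losses and $\tilde O(d\mu/\epsilon^2)$ for the logistic loss. For sufficiently large samples of centered log-concave features with \emph{arbitrary} labels we prove that $\theta$ is logarithmic in $\mu$, so the dependence on $\mu$ improves exponentially. A lower bound shows that our joint dependence on $d,\mu,\theta$ and $\epsilon$ is optimal up to logarithmic factors in high dimension. We also show that label-oblivious Lewis weight sampling needs only $O(d\mu\log(d\mu/\epsilon)/\epsilon^2)$ points for any hinge-like loss, convex or not.
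\end{abstract}

\section{Introduction}

Training on a large data set becomes cheap once the data are replaced by a small weighted subset on which every model has nearly its true loss. We ask how small such a \emph{coreset} can be for linear classifiers.

Given features $z_1,\ldots,z_n\in\R^d$ and labels $y_i\in\{-1,1\}$, let $X\ne0$ be the matrix with rows $-y_iz_i$. Positive entries of $X\beta$ are then the mistakes of the classifier $\beta$. For a loss $f$, such as the logistic loss $\ln(1+e^z)$ or the hinge loss $\max(0,1+z)$, put $\Loss_f(\beta)=\sum_i f((X\beta)_i)$. Indices $i_1,\ldots,i_m$ with weights $w_1,\ldots,w_m$ form an \emph{$\epsilon$-coreset} if
\[
\Big|\sum_{j=1}^m w_jf((X\beta)_{i_j})-\Loss_f(\beta)\Big|\le\epsilon\,\Loss_f(\beta)\qquad\text{for all }\beta\in\R^d.
\]
Some data sets have no small coreset, so size bounds involve a parameter of the data. Write $v^+=\max(v,0)$ and $v^-=\max(-v,0)$, entrywise.

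\begin{definition}[Imbalance \cite{MSSW18}]
$\mu=\mu(X)=\sup_{X\beta\neq0}\norm{(X\beta)^-}_1/\norm{(X\beta)^+}_1$.
\end{definition}

We assume $\mu<\infty$. Mai, Musco and Rao \cite{MMR21} obtained coresets of size $\tilde O(d\mu^2/\epsilon^2)$ for the following class, which contains the logistic and hinge losses.

\begin{definition}[Nice Hinge Function \cite{MMR21}]\label{def:nice}
Fix constants $L,a_1,a_2>0$. A function $f:\R\to\R_{\ge0}$ is a nice hinge function if it is $L$-Lipschitz, stays within $a_1$ of the ReLU $z\mapsto z^+$, and is at least $a_2$ on $[0,\infty)$.
\end{definition}

For the logistic loss, Munteanu and Omlor \cite{MO24} later gave a bound linear in $\mu$, and a linear dependence is needed in the worst case \cite{DDK24}. This is discouraging, because $\mu$ is large exactly when some classifier is very accurate. We show that accuracy alone does not make coresets large. There must also be accurate classifiers that look very different from each other.

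\begin{definition}[Disagreement]\label{def:theta}
Let $\V=\{X\beta+t\one:\beta\in\R^d,\ t\ge0\}$ and $\Delta(v,v')=\sum_i\frac{(v_i-v_i')^2}{|v_i|+|v_i'|}$, with $0/0=0$. Define
\[
\theta=\theta(X)=\sup\left\{\frac{\Delta(v,v')}{\norm{v^+}_1+\norm{(v')^+}_1}\ :\ v,v'\in\V,\ \norm{v}_1=\norm{v'}_1>0\right\}.
\]
\end{definition}

For $v=X\beta+t\one$, the quantity $\norm{v^+}_1$ is the hinge loss of $\beta$ at margin $t$. The divergence $\Delta$ is equivalent to a squared Hellinger distance between signed vectors. We always have $2\le\theta\le1+\mu$ (Lemma \ref{lem:basic}).

\subsection{Our Results}

\begin{theorem}[Main Result]\label{thm:main}
Let $\epsilon,\delta\in(0,1/10)$ and $\ell=\log(d\mu/(\epsilon\delta))$. For every $X$ there is a distribution on the rows, computable in polynomial time, such that a reweighted i.i.d.\ sample of size
\[
m=O\left(\frac{d}{\epsilon^2}\cdot\min\left\{\sqrt{\mu\theta}\cdot\ell,\ \ \theta^2\cdot\ell^4\right\}\right)
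\]
is, with probability at least $1-\delta$, an $\epsilon$-coreset simultaneously for the ReLU and all convex nice hinge functions. The hidden constant depends only on $L,a_1,a_2$.
\end{theorem}

The algorithm takes as input any upper bound on $\theta$, which then replaces $\theta$ in the size. The trivial bound $1+\mu$ already gives $O(d\mu\ell/\epsilon^2)$. Three further results accompany the theorem.
\begin{itemize}
\item Suppose the features come from any centered log-concave distribution and $n=\tilde\Omega(d\bar\mu)$. Then \emph{every} labeling with $\mu\le\bar\mu$ has $\theta=O(\log\bar\mu)$, and hence a coreset of size $d\epsilon^{-2}\,\mathrm{polylog}(d\bar\mu/\epsilon)$ (Theorem \ref{thm:lc}).
\item The factor $\min\{\sqrt{\mu\theta},\theta^2\}$ cannot be improved by any coreset construction, once $d$ is at least this factor divided by $\epsilon^2$ (Theorem \ref{thm:lb}).
\item Without looking at the labels, $O(d\mu\ell/\epsilon^2)$ samples suffice for any nice hinge function, including nonconvex ones (Corollary \ref{cor:oblivious}). This saves a factor of $\mu$ in the full setting of \cite{MMR21} and removes the dependence on $n$.
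\end{itemize}
We do not determine the optimal logarithmic factors, and we give no efficient algorithm for evaluating $\theta$ itself.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c}
\textbf{Size divided by $d/\epsilon^2$}&\textbf{Loss}&\textbf{Data}&\textbf{Ref.}\\\hline
$\mu^2(\ell+\log\log n)$&nice hinge&any&\cite{MMR21}\\
$\mu\,\ell^3$&logistic, ReLU&any&\cite{MO24}\\\hline
$\mu\,\ell$&nice hinge&any&Cor.\ \ref{cor:oblivious}\\
$\min\{\sqrt{\mu\theta}\,\ell,\ \theta^2\ell^4\}$&convex nice hinge&any&Thm.\ \ref{thm:main}\\
$\ell^6$&convex nice hinge&log-concave, any labels&Thm.\ \ref{thm:lc}\\
$\Omega(\min\{\sqrt{\mu\theta},\ \theta^2\})$&nice hinge&worst case, large $d$&Thm.\ \ref{thm:lb}
\end{tabular}
\caption{Sizes of relative error coresets, up to constant factors.}
\end{table}

\noindent\textbf{Theoretical Approach.} One linear program finds a pilot classifier of extreme imbalance. Let $b\ge0$ list its margins on the points it classifies correctly. Definition \ref{def:theta} implies that every $v\in\V$ can be written as $u-Rb$, where $R\ge0$ and a Huber-type size of $u$ is $O(\theta)\norm{v^+}_1$. The vector $Rb$ may be $\mu$ times larger than the loss. However, it only moves the kink of the ReLU to the right, and we prove two sampling theorems whose cost does not depend on such a shift.

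The first (Section \ref{sec:relu}) has a cost \emph{linear} in $\norm{u}_1/\norm{v^+}_1$, where the contraction principle would give a quadratic cost. Its proof follows the Gaussian measure of a convex set as random signs are revealed. The second (Section \ref{sec:huber}) has a cost quadratic in the Huber-type size. These give the two terms of Theorem \ref{thm:main}.

\subsection{Related Work}

The closest results are those of \cite{MMR21} and \cite{MO24}, both building on \cite{MSSW18}. From \cite{MMR21} we take the use of Lewis weights and the plan of treating the ReLU first. Woodruff and Yasuda \cite{WY23} gave an online version of that construction. Dexter, Drineas and Khanna \cite{DDK24} proved space lower bounds of $\tilde\Omega(d\mu)$ and $\tilde\Omega(d/\epsilon^2)$, and showed that a linear program computes $\mu$. Our pilot comes from such a program.

\smallskip\noindent\textbf{Sparsification of Symmetric Losses.} Reis and Rothvoss \cite{RR26} proved that $\ell_1$ sparsifiers with $O(d/\epsilon^2)$ rows exist. They analyze the volume of a Minkowski difference one line at a time, and Lemma \ref{lem:signs} borrows this idea. We combine it with the likelihood ratio estimate behind the Gaussian mechanism of differential privacy \cite{DR14} and with Talagrand's truncation in Lewis position \cite{Tal90}. Jambulapati, Lee, Liu and Sidford \cite{JLLS24} sparsify approximately symmetric losses, including the Huber loss, by multiscale weights and iterated covering. Our damped Lewis weights are a case of their weights, and Theorem \ref{thm:huber} adapts their argument to a shifted ReLU.

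\smallskip\noindent\textbf{Other Related Work.} Definition \ref{def:theta} is modeled on the disagreement coefficient of active learning \cite{Han07}. The wedge estimate in Section \ref{sec:lc} is familiar from margin-based active learning \cite{BL13}. Subsampling guided by a pilot classifier appears in statistics, with asymptotic guarantees for the fitted model \cite{FH14}. The bipartite layout of our lower bound resembles those used for balanced directed cuts \cite{CCPS21,CLL24}. Regularization leads to different parameters and incomparable bounds; see \cite{AMOP26}.

\section{Preliminaries}

\noindent\textbf{Notation.} The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_f,c_f$ may also depend on $L,a_1,a_2$. Constants $C,C_f$ in hypotheses are sufficiently large. We take $\epsilon,\delta<1/10$. It suffices to prove error $O(\epsilon)$ and failure probability $O(\delta)$ and then rescale.

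Given $p_1,\ldots,p_n>0$ with integer sum $m$, we draw $i_1,\ldots,i_m$ independently with $\Pr[i_j=i]=p_i/m$ and use the weights $1/p_{i_j}$. For $x\in\R^n$, let
\[
\err(x)=\sum_{j=1}^m x_{i_j}/p_{i_j}-\sum_{i=1}^n x_i.
\]
For a scalar $b\ge0$ let $\psi_b(x)=x^2/(|x|+b)$, and for a vector $b\ge0$ let $\Psi_b(u)=\sum_i\psi_{b_i}(u_i)$. Then $\Psi_b(u)\le\norm{u}_1$ and $\Psi_{sb}(su)=s\Psi_b(u)$ for $s>0$. On $x>0$, $\sqrt{\psi_b(x)}$ increases and $\sqrt{\psi_b(x)}/x$ decreases. Hence for all real $x,y$,
\begin{equation}\label{eq:subadd}
\sqrt{\psi_b(x+y)}\le\sqrt{\psi_b(x)}+\sqrt{\psi_b(y)}.
\end{equation}
We also use the scalar inequalities
\begin{equation}\label{eq:scalar}
\tfrac12\psi_b(x)\le\Delta(x-b,-b)\le2\psi_b(x),\qquad |x|\le\Delta(x,y)+3|y|.
\end{equation}
The first holds because $|x-b|+b$ and $|x|+b$ are within a factor $2$. The second follows from $(x-y)^2\ge(|x|-3|y|)(|x|+|y|)$.

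\begin{lemma}[Basic Properties]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $v=X\beta+t\one$ with $t\ge0$, then $\norm{v}_1\le(1+\mu)\norm{v^+}_1$ and $\norm{X\beta}_1+nt\le4\mu\norm{v^+}_1$. Also $2\le\theta\le1+\mu$.
\item[(b)] If $f$ is a nice hinge function, then $\norm{(X\beta)^+}_1+(\norm{X\beta}_1+n)/\mu\le C_f\Loss_f(\beta)$.
\item[(c)] $\Delta(v,v'')\le8\Delta(v,v')+8\Delta(v',v'')$. If $\norm{v}_1=\norm{v'}_1$, then $\Delta(v,v')\le16\Delta(v,Rv')$ for every $R\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\norm{v^-}_1\le\norm{(X\beta)^-}_1\le\mu\norm{(X\beta)^+}_1\le\mu\norm{v^+}_1$ and $nt\le\norm{v^+}_1+\norm{(X\beta)^-}_1$. As $\mu\ge1$, both inequalities follow. The bound $\Delta(v,v')\le\norm{v}_1+\norm{v'}_1$ gives $\theta\le1+\mu$, and the pair $X\beta,-X\beta$ gives $\theta\ge2$.

(b) Let $t=a_2/L$. On $[-t,0]$ we have $f(z)\ge L(z+t)$, and on $[0,\infty)$ we have $f(z)\ge\max(a_2,z-a_1)$. So $f(z)\ge c_f(z+t)^+$ everywhere, and (a) applies.

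(c) Let $s(v)_i=\mathrm{sign}(v_i)\sqrt{|v_i|}$. Checking equal and opposite signs shows that $\Delta(v,v')$ is within a factor $2$ of $\norm{s(v)-s(v')}_2^2$. The first claim follows from the triangle inequality. For the second, scale so that $s(v)$ and $s(v')$ are unit vectors. Then $e=\norm{s(v)-\sqrt R\,s(v')}_2\ge|1-\sqrt R|$, so $\norm{s(v)-s(v')}_2\le2e$.
\end{proof}

\noindent\textbf{Sampling Weights and Standard Tools.} Coordinates on which a subspace vanishes get weight zero and are omitted from the next definition.

\begin{definition}[Damped Lewis Weights, cf.\ \cite{CP15,JLLS24}]\label{def:lewis}
For a subspace $U\subseteq\R^n$ and a vector $b\ge0$, let $\lambda=\lambda(b)$ be the positive solution of
\[
\lambda_i=\max\Big\{|u_i|\ :\ u\in U,\ \sum_k\frac{u_k^2}{b_k+\lambda_k}\le1\Big\},
\]
and let $\tau_i(U,b)=\psi_{b_i}(\lambda_i)$. The values $\tau_i(U)=\tau_i(U,0)$ are the $\ell_1$ Lewis weights.
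\end{definition}

Call the right side $F_b(\lambda)_i$. If $\lambda\le K\lambda'$ with $K\ge1$, then $F_b(\lambda)\le\sqrt K F_b(\lambda')$. So $F_b$ halves the distance $\max_i|\log(\lambda_i/\lambda_i')|$, and it has a unique fixed point. Each iteration is one leverage score computation, so the constant factor approximations that we need take polynomial time. The map $F_b(\lambda)$ is monotone in both $b$ and $\lambda$, so $\lambda(b)$ is nondecreasing in $b$. The $\tau_i(U,b)$ are the leverage scores of a rescaled copy of $U$, so they sum to $\dim U$.

Besides Bernstein's inequality and symmetrization, we use two classical results.

\begin{theorem}[Dual Sudakov Inequality, cf.\ {\cite[Section 3.3]{LT91}}]\label{thm:sudakov}
Let $B$ be a symmetric convex body in a Euclidean space, and suppose that $sB$ has standard Gaussian measure at least $1/2$. Any set of diameter at most $\rho$ can be partitioned into at most $2\exp(Cs^2\rho^2)$ cells $P$ with $P-P\subseteq B$.
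\end{theorem}

\begin{theorem}[Talagrand's Inequality, cf.\ {\cite[Chapter 12]{BLM13}}]\label{thm:talagrand}
Let $Y_1,\ldots,Y_m$ be i.i.d.\ separable processes with $|Y_j(u)|\le B$ and $\sum_j\mathrm{Var}\,Y_j(u)\le V$ for all $u$. Let $Z=\sup_u|\sum_j(Y_j(u)-\E Y_j(u))|$. With probability at least $1-\delta$, $Z\le2\E Z+C\sqrt{V\log(1/\delta)}+CB\log(1/\delta)$.
\end{theorem}

\section{Warm Up: Linear Dependence on the Imbalance}\label{sec:relu}

We begin with a bound for Lewis weight sampling that mixes relative and additive error. The shift $o$ will be needed in Section \ref{sec:huber}. The case $o=0$ already improves the bound of \cite{MMR21}.

\begin{theorem}[Shifted ReLU -- Mixed Error]\label{thm:relu}
Fix a subspace $U\subseteq\R^n$, a vector $o\ge0$ and $M\ge1$. Suppose $p_i\ge CM\tau_i(U)\log(m/\delta)/\epsilon^2$ for all $i$. With probability at least $1-\delta$, every $u\in U$ with $\norm{u}_1\le M$ satisfies
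\[
|\err((u-o)^+)|\le\epsilon\left(\norm{(u-o)^+}_1+1\right).
\]
\end{theorem}

\begin{corollary}[Nice Hinge Function -- Label-Oblivious Coreset]\label{cor:oblivious}
Let $f$ be a nice hinge function and $U$ the column span of $X$. If $p_i\ge C_f\,\mu\,(\tau_i(U)+d/n)\log(m/\delta)/\epsilon^2$ for all $i$, the sample is an $\epsilon$-coreset for $f$ with probability at least $1-\delta$. In particular $m=O(d\mu\log(d\mu/(\epsilon\delta))/\epsilon^2)$ suffices.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:oblivious}]
Apply Theorem \ref{thm:relu} with $o=0$ and $M=2\mu$ to the vectors with $\norm{(X\beta)^+}_1=1$. By homogeneity, $|\err((X\beta)^+)|\le2\epsilon\norm{(X\beta)^+}_1\le C_f\epsilon\Loss_f(\beta)$ for all $\beta$. Using both $\beta$ and $-\beta$, the sampled $\ell_1$ norm of $X\beta$ is at most $2\norm{X\beta}_1$. Let $\eta=\max_i1/p_i$. By Bernstein's inequality the total sample weight is at most $2n$, except with probability $e^{-cn/\eta}\le\delta$.

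It remains to treat $h(z)=f(z)-z^+$. It is $(L+1)$-Lipschitz, with $|h|\le a_1$ and $|h|\le\max(1,a_1/a_2)f$. We use Lemma \ref{lem:basic}(b) in both cases below.

\smallskip\noindent\textbf{Large Norm.} If $\norm{X\beta}_1\ge n\mu/\epsilon$, then $|\err(h(X\beta))|\le3a_1n\le C_f\epsilon\Loss_f(\beta)$.

\smallskip\noindent\textbf{Bounded Norm.} The $\ell_1$ ball of radius $n\mu/\epsilon$ in $U$ has an $(\epsilon n/\mu)$-net with at most $(3\mu^2/\epsilon^2)^d\le m^{2d}$ points. At a net point, the summands of $\err(h(X\beta))$ are bounded by $a_1\eta$ and the total variance is at most $C_f\eta\Loss_f(\beta)$. Since $\Loss_f(\beta)\ge c_fn/\mu$, Bernstein's inequality gives
\[
\Pr\big[|\err(h(X\beta))|>\epsilon\Loss_f(\beta)\big]\le2\exp\big(-c_f\epsilon^2n/(\mu\eta)\big)\le\delta m^{-2d}.
\]
Take a union bound. Moving to the nearest net point changes both $\err(h(X\beta))$ and $\Loss_f(\beta)$ by at most $3(L+1)\epsilon n/\mu\le C_f\epsilon\Loss_f(\beta)$.
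\end{proof}

The proof of Theorem \ref{thm:relu} rests on the following substitute for the contraction principle.

\begin{lemma}[Random Signs with a Drift]\label{lem:signs}
Let $x_1,\ldots,x_m\in\R^k$ have Euclidean norm at most $\kappa$. Let $N$ be a norm such that a standard Gaussian vector $g$ satisfies $\Pr[\langle g,w\rangle\le N(w)\text{ for all }w]\ge1-\delta$. Put $\ell=\log(m/\delta)$ and $\rho=4\kappa\sqrt\ell/\epsilon$. For independent uniform signs $\sigma_j$, with probability at least $1-4\delta$,
\[
\sum_{j=1}^m(\sigma_j-\epsilon)\langle x_j,w\rangle^+\le\rho N(w)\qquad\text{for all }w.
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be the law of $\rho g$, and define the closed convex sets
\[
Q_j=\Big\{t\in\R^k:\ \langle t,w\rangle+\sum_{i\le j}(\sigma_i-\epsilon)\langle x_i,w\rangle^+\le\rho N(w)\text{ for all }w\Big\}.
\]
By assumption $\gamma(Q_0)\ge1-\delta$. We claim that
\begin{equation}\label{eq:step}
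\E_{\sigma_j}\gamma(Q_j)\ge\gamma(Q_{j-1})-\delta/m.
\end{equation}
Given this, $\E[1-\gamma(Q_m)]\le2\delta$, so $\gamma(Q_m)>1/2$ with probability at least $1-4\delta$. Then $Q_m$ meets $-Q_m$. Convexity gives $0\in Q_m$, which is the lemma.

To prove \eqref{eq:step}, assume $x_j\ne0$ and put $h=\norm{x_j}_2/\rho\le\epsilon/(4\sqrt\ell)$. Write $t=t_0+s\rho x_j/\norm{x_j}_2$ with $t_0\perp x_j$. Under $\gamma$, the coordinate $s$ is standard normal and independent of $t_0$. Fix $t_0$ for which the section of $Q_{j-1}$ is a nonempty interval $[s_-,s_+]$, possibly unbounded. On this line the constraints with $\langle x_j,w\rangle\le0$ are together equivalent to $s\ge s_-$, and step $j$ does not change them. The others are together equivalent to $s\le s_+$, and step $j$ replaces $s$ by $s+(\sigma_j-\epsilon)h$ in each of them. So the section of $Q_j$ is $\{s:s_-\le s\le s_+-(\sigma_j-\epsilon)h\}$.

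If $s_+=\infty$, nothing is lost. If $3\sqrt\ell<s_+<\infty$, the measure lost is at most $\Pr[s>2\sqrt\ell]\le\delta/m$. Suppose $s_+\le3\sqrt\ell$, and let $\varphi$ be the normal density. The expected change in measure is at least
\[
\frac h2\int_0^1\Big[(1+\epsilon)\varphi\big(s_++(1+\epsilon)hx\big)-(1-\epsilon)\varphi\big(s_+-(1-\epsilon)hx\big)\Big]dx.
\]
The integrand is nonnegative, because
\[
\log\frac{\varphi(s_+-(1-\epsilon)hx)}{\varphi(s_++(1+\epsilon)hx)}=2hx(s_++\epsilon hx)\le2\epsilon\le\log\frac{1+\epsilon}{1-\epsilon}.
\]
Empty sections lose nothing, so integrating over $t_0$ proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Let $r=\dim U\le m$, $\tau_i=\tau_i(U)$ and $\ell=\log(m/\delta)$.

\smallskip\noindent\textbf{Choice of Norm.} By Definition \ref{def:lewis}, $U$ has a basis matrix $A$ whose rows satisfy $\norm{A_i}_2=\tau_i$ and $\sum_iA_iA_i^T/\tau_i=I$. Then $\norm{\beta}_2^2=\sum_i\langle A_i,\beta\rangle^2/\tau_i\le\norm{\beta}_2\norm{A\beta}_1$, so $\norm{\beta}_2\le\norm{A\beta}_1$. For a standard Gaussian $g\in\R^r$, each $g_i=\langle g,A_i\rangle/\tau_i$ is standard normal. With $s=\sqrt{2\log(2m/\delta)}$,
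\[
\langle g,\beta\rangle=\sum_ig_i\langle A_i,\beta\rangle\le s\norm{A\beta}_1+\norm{\beta}_2\sum_i\tau_i(|g_i|-s)^+.
\]
The last sum has mean at most $re^{-s^2/2}\le\delta/2$, so it exceeds $1$ with probability at most $\delta/2$. One more standard normal coordinate exceeds $s$ in absolute value with probability at most $\delta/2$. Thus the norm $N(\beta,\zeta)=(s+1)(\norm{A\beta}_1+|\zeta|)$ on $\R^{r+1}$ meets the hypothesis of Lemma \ref{lem:signs}. It also dominates the Euclidean norm.

\smallskip\noindent\textbf{Removing the Shift.} If $u=A\beta$ and $\norm{u}_1\le M$, then $|u_i|\le M\tau_i$. So rows with $o_i>M\tau_i$ contribute nothing. Put $\xi_i=0$ for these rows and $\xi_i=(A_i,-o_i/M)$ for the others. With $w=(\beta,M)$ we have $(u_i-o_i)^+=\langle\xi_i,w\rangle^+$ for all $i$. Moreover $\norm{\xi_i}_2/p_i\le\kappa:=\max_i2\tau_i/p_i$. For $\rho$ as in Lemma \ref{lem:signs}, the assumption on $p_i$ gives, for these $w$,
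\begin{equation}\label{eq:rhoN}
\rho N(w)\le C\kappa\ell M/\epsilon\le\epsilon.
\end{equation}

\noindent\textbf{Symmetrization.} Let $x_j=\xi_{i_j}/p_{i_j}$, $\hat F(w)=\sum_j\langle x_j,w\rangle^+$ and $F=\E\hat F$. Let $x_j'$ and $\hat F'$ come from an independent sample. Swapping each pair $x_j,x_j'$ at random shows that the process $\hat F-\hat F'-\epsilon(\hat F+\hat F')$ has the same law as
\[
\sum_j(\sigma_j-\epsilon)\langle x_j,w\rangle^++\sum_j(-\sigma_j-\epsilon)\langle x_j',w\rangle^+.
\]
Apply Lemma \ref{lem:signs} to both sums, and then exchange the two samples. With probability at least $1-16\delta$, we get $|\hat F-\hat F'|\le\epsilon(\hat F+\hat F')+2\rho N$ everywhere. This implies
\begin{equation}\label{eq:ghost}
|\hat F-\hat F'|\le4\epsilon\hat F'+4\rho N\quad\text{everywhere}.
\end{equation}
For fixed $w$ we have $\mathrm{Var}\,\hat F'(w)\le\kappa N(w)F(w)$. By Chebyshev's inequality, with probability at least $1/2$,
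\begin{equation}\label{eq:cheb}
|\hat F'(w)-F(w)|\le\sqrt{2\kappa N(w)F(w)}\le\epsilon F(w)+\rho N(w).
\end{equation}
Together, \eqref{eq:ghost} and \eqref{eq:cheb} give $|\hat F(w)-F(w)|\le7\epsilon F(w)+7\rho N(w)$. If the first sample violates this last inequality at some $w$, then \eqref{eq:ghost} fails with conditional probability at least $1/2$. A violation therefore has probability at most $32\delta$. Now apply \eqref{eq:rhoN}.
\end{proof}

\section{Extension to Data with Small Disagreement}\label{sec:huber}

The $\ell_1$ norm charges $|u_i|$ even when $u_i$ is far too small to reach the kink. Our second sampling theorem charges such coordinates only quadratically.

\begin{theorem}[Shifted ReLU -- Additive Error on a Huber Ball]\label{thm:huber}
Fix a subspace $U\subseteq\R^n$ containing $\one$, vectors $o\ge b\ge0$ and $\eta\in(0,1)$. Suppose that for all $i$ and all integers $0\le k\le k_0:=\lceil\log_2m\rceil$,
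\[
p_i\ge C\,\tau_i(U,2^kb)\log^3(m/\delta)/\eta^2.
\]
With probability at least $1-\delta$, every $u\in U$ with $\Psi_b(u)\le1$ satisfies $|\err((u-o)^+)|\le\eta$.
\end{theorem}
\begin{proof}
We follow the iterated covering method of \cite{JLLS24}. Let $T=\{u\in U:\Psi_b(u)\le1\}$, $\ell=\log(m/\delta)$ and $\kappa=\max_{i,k}\tau_i(U,2^kb)/p_i$. Thus $\kappa\ell^3/\eta^2$ is at most a small constant. Write
\[
\lambda^k=\lambda(2^kb),\qquad\omega^k=2^kb+\lambda^k,\qquad\norm{e}_{(k)}^2=\sum_ie_i^2/\omega_i^k.
\]
Both $\lambda^k$ and $\omega^k$ are nondecreasing in $k$. On $(U,\norm{\cdot}_{(k)})$, the functional $e\mapsto e_i$ has norm $\lambda_i^k$.

\smallskip\noindent\textbf{Coarsest Scale.} Suppose $u\in T$ has $K=\norm{u}_{(0)}>1$. Then $|u_i|+b_i\le K\omega_i^0$, so $K^2\le K\Psi_b(u)\le K$, a contradiction. Hence
\begin{equation}\label{eq:coarse}
\norm{u}_{(0)}\le1\quad\text{and}\quad\psi_{b_i}(u_i)\le\psi_{b_i}(\lambda^0_i)\le\kappa p_i\qquad\text{for all }u\in T.
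\end{equation}

\noindent\textbf{Finer Scales.} Fix the sample, and define the symmetric convex bodies
\[
B_k=\Big\{e\in U:\ |e_i|\le\lambda_i^k\text{ for every sampled }i,\quad\sum_{i=1}^n\big((|e_i|-\lambda_i^k)^+\big)^2/\omega_i^k\le1\Big\}.
\]
If $g$ is standard Gaussian in $(U,\norm{\cdot}_{(k)})$, each $g_i/\lambda_i^k$ is standard normal. For $s\ge1$, the vector $g/s$ violates the first condition with probability at most $me^{-s^2/2}$. For the same vector, the sum in the second condition has mean at most $e^{-s^2/2}\sum_i\tau_i(U,2^kb)\le me^{-s^2/2}$. So Theorem \ref{thm:sudakov} applies to $B_k$ with $s=C\sqrt\ell$.

We construct nested partitions $\mathcal P_0,\ldots,\mathcal P_{k_0}$ of $T$ such that $\log|\mathcal P_k|\le C2^k\ell$, and $2^k(u-u')\in B_k$ whenever $u,u'$ share a cell of $\mathcal P_k$. For $k=0$, use \eqref{eq:coarse} and Theorem \ref{thm:sudakov}. For $k\ge1$, let $u,u'$ share a cell of $\mathcal P_{k-1}$ and put $e=2^k(u-u')$. Then
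\[
\norm{e}_{(k)}^2\le2\sum_i\frac{((|e_i|-2\lambda_i^k)^+)^2}{\omega_i^k}+2\sum_i\frac{\min(|e_i|,2\lambda_i^k)^2}{\omega_i^k}\le8+4\Psi_{2^kb}(e)\le24\cdot2^k.
\]
The first sum is at most $4$ because $e/2\in B_{k-1}$. For the second we used $x^2/\omega_i^k\le2\psi_{2^kb_i}(x)$ for $|x|\le2\lambda_i^k$. The last step uses $\Psi_b(u-u')\le4$, from \eqref{eq:subadd}. Theorem \ref{thm:sudakov} now splits each cell into at most $\exp(C2^k\ell)$ cells of the required kind. Summing the exponents over the levels bounds $\log|\mathcal P_k|$. If $u,u'$ share a cell of $\mathcal P_k$ and $i$ is sampled, then
\begin{equation}\label{eq:cell}
\psi_{b_i}(u_i-u_i')\le2^{-k}\psi_{2^kb_i}(\lambda_i^k)\le2^{-k}\kappa p_i.
\end{equation}

\noindent\textbf{Chaining.} Let $(\phi_i)$ be either the family $\phi_i=\psi_{b_i}$ or the family $\phi_i(x)=(x-o_i)^+$. In both cases $\phi_i(0)=0$ and
\begin{equation}\label{eq:lip}
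(\phi_i(x)-\phi_i(y))^2\le4\psi_{b_i}(x-y)\big(\psi_{b_i}(x)+\psi_{b_i}(y)\big).
\end{equation}
For the first family this follows from \eqref{eq:subadd}. For the second we may assume $x\ge y$ and $x>o_i\ge b_i$. Then $e=\phi_i(x)-\phi_i(y)\le\min(x-y,x)$ and $x\le2\psi_{b_i}(x)$. So $e^2=\psi_{b_i}(e)(e+b_i)\le2x\,\psi_{b_i}(x-y)$, which gives \eqref{eq:lip}.

Let $G=\sup_{u\in T}\sum_j\psi_{b_{i_j}}(u_{i_j})/p_{i_j}\le m\kappa$, and let $Y(u)\in\R^m$ have entries $\phi_{i_j}(u_{i_j})/p_{i_j}$. By \eqref{eq:coarse}, \eqref{eq:cell} and \eqref{eq:lip}, we have $\norm{Y(u)}_2^2\le4\kappa G$ on $T$, and $\norm{Y(u)-Y(u')}_2^2\le8\cdot2^{-k}\kappa G$ within a cell of $\mathcal P_k$. Choose a representative of each cell and telescope $Y(u)$ along the representatives of its cells. The increment at level $k$ takes at most $|\mathcal P_k|$ values. We use the subgaussian maximal inequality at each level, and Cauchy--Schwarz for the remainder after level $k_0$. For uniform signs $\sigma$ this gives
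\[
\E_\sigma\sup_{u\in T}|\langle\sigma,Y(u)\rangle|\le C\sum_{k=0}^{k_0}\sqrt{2^k\ell}\sqrt{2^{-k}\kappa G}+C\sqrt{m\,2^{-k_0}\kappa G}\le C\sqrt{\ell^3\kappa G}.
\]
By symmetrization, $\E\sup_T|\err(\phi(u))|\le C\sqrt{\ell^3\kappa\E G}$, where $\phi(u)_i=\phi_i(u_i)$. For the first family this yields $\E G\le1+C\sqrt{\ell^3\kappa\E G}$, so $\E G\le2$. For the second it then yields $\E\sup_T|\err((u-o)^+)|\le\eta/4$.

Finally, $0\le\phi_i\le2\psi_{b_i}$ by \eqref{eq:lip}. In view of \eqref{eq:coarse}, Theorem \ref{thm:talagrand} applies with $B=2\kappa$ and $V=4\kappa$, and gives the claim.
\end{proof}

\subsection{From Shifted ReLUs to Relative Error}

We now describe the sampling distributions of Theorem \ref{thm:main}. Minimize $\norm{(X\beta)^+}_1$ subject to $\one^TX\beta=-1$. On the feasible set of this linear program $\norm{(X\beta)^-}_1=\norm{(X\beta)^+}_1+1$, so a minimizer attains the ratio $\mu$. If the program is infeasible, then $\mu=1$ and every nonzero $X\beta$ attains it. Rescaling gives a \emph{pilot} $v_*\in\V$ with $\norm{v_*}_1=1$ and $\norm{v_*^+}_1=1/(1+\mu)$.

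Put $b=v_*^-$. Let $U$ be spanned by $\one$, $b$ and the columns of $X$, so that $\dim U\le d+2$. With $J=\lceil\log_2(\mu m)\rceil+7$, use one of the two rules
\begin{align}
p_i&\ge C\sqrt{\mu\theta}\cdot\tau_i(U)\cdot\log(\mu m/\delta)/\epsilon^2&&\text{for all }i,\label{eq:rule1}\\
p_i&\ge C\theta^2\cdot\max_{k\in\mathbb Z,\,|k|\le J}\tau_i(U,2^kb)\cdot\log^3(\mu m/\delta)/\epsilon^2&&\text{for all }i.\label{eq:rule2}
\end{align}
Each family of weights sums to $\dim U$, so the rules can be met with the two sizes in Theorem \ref{thm:main}. The proof below remains valid with any number in $[\theta,1+\mu]$ in place of $\theta$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that under either rule, with probability at least $1-\delta$,
\begin{equation}\label{eq:allhinges}
\big|\err((X\beta+t\one)^+)\big|\le2\epsilon\Big(\norm{(X\beta+t^+\one)^+}_1+nt^-/\mu\Big)\qquad\text{for all }\beta\in\R^d,\ t\in\R.
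\end{equation}
Let $v=X\beta+t^+\one\in\V$. If the right side is zero, then $v=0$ and $t^-=0$, and there is nothing to prove. Otherwise scale $(\beta,t)$ so that $\norm{v^+}_1+nt^-/\mu=1$.

\smallskip\noindent\textbf{Subtracting the Pilot.} Let $R=\norm{v}_1\le1+\mu$ and $u_0=v+Rb$. Then $R\norm{v_*^+}_1\le1$, so Definition \ref{def:theta} gives $\Delta(v,Rv_*)\le2\theta$. Apply the first part of \eqref{eq:scalar} on the coordinates where $v_*\le0$. On the others $b_i=0$, and we apply the second part. We obtain
\[
\Psi_{Rb}(u_0)\le2\Delta(v,Rv_*)+3R\norm{v_*^+}_1\le4\theta+3.
\]

\noindent\textbf{Rounding the Shift.} Put
\[
R'=\lfloor R\rfloor+1,\qquad o=R'b+\frac{\lceil nt^-\rceil}{n}\one,\qquad u=X\beta+t\one+o\in U.
\]
Since $R'\le3\mu$ and $nt^-\le\mu$, the shift $o$ comes from a fixed list of at most $9\mu^2$ choices. Also $(u-o)^+=(X\beta+t\one)^+\le v^+$ and $\norm{u-u_0}_1\le2$. By \eqref{eq:subadd} and $\theta\ge2$,
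\begin{equation}\label{eq:psiu}
\Psi_{R'b}(u)\le2(4\theta+3)+4\le13\theta.
\end{equation}
Moreover $\norm{u}_1\le2R+2\le6\mu$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:l1u}
\norm{u}_1^2\le\Psi_{R'b}(u)\,\big(\norm{u}_1+R'\norm{b}_1\big)\le117\mu\theta.
\end{equation}

\noindent\textbf{Sampling.} We allow failure probability $\delta/(9\mu^2)$ for each choice of shift. Under \eqref{eq:rule1}, apply Theorem \ref{thm:relu} with $M=11\sqrt{\mu\theta}$. By \eqref{eq:l1u}, the error is at most $2\epsilon$.

Under \eqref{eq:rule2}, let $M=26\theta$ and choose the integer $j$ with $2^j\le R'/M<2^{j+1}$. Then $o/M\ge2^jb$, and $\Psi_{2^jb}(u/M)\le2\Psi_{R'b}(u)/M\le1$ by \eqref{eq:psiu}. Since $1/(52\mu)\le R'/M\le\mu$, the exponents $j,\ldots,j+\lceil\log_2m\rceil$ all lie in $[-J,J]$. Apply Theorem \ref{thm:huber} with shift $o/M$, damping vector $2^jb$ and $\eta=\epsilon/M$. After multiplying by $M$, the error is at most $\epsilon$. This proves \eqref{eq:allhinges}. The case $t=0$ is the ReLU.

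\smallskip\noindent\textbf{All Convex Losses.} Let $f$ be a convex nice hinge function. Its right derivative increases from $0$ to $1$, so it is the distribution function of a random variable $-T$. Integrating,
\[
f(z)=f(-\infty)+\E(z+T)^+,\qquad f(-\infty)\ge0.
\]
As $z\to\infty$ we have $f(z)-z\to f(0)-\E T^-$, and hence $\E T^-\le2a_1$. Taking $\beta=0$ and $t=1$ in \eqref{eq:allhinges} gives $|\err(\one)|\le2\epsilon n$. Now average \eqref{eq:allhinges} over $t=T$, using $(z+T^+)^+\le(z+T)^++z^+$. With Lemma \ref{lem:basic}(b), we get
\[
|\err(f(X\beta))|\le2\epsilon\Big(\Loss_f(\beta)+\norm{(X\beta)^+}_1+2a_1n/\mu\Big)\le C_f\epsilon\Loss_f(\beta).
\]
The event \eqref{eq:allhinges} does not depend on $f$, so this holds for all such $f$ at once.
\end{proof}

\section{Evaluating the Bound on Log-Concave Data}\label{sec:lc}

We next bound $\theta$ for a standard family of feature distributions. It includes centered Gaussians of any covariance and uniform distributions on centered convex bodies. The labels may be chosen by an adversary who sees the features.

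\begin{theorem}[Log-Concave Features -- Logarithmic Disagreement]\label{thm:lc}
Let $d\ge2$, $\bar\mu\ge2$ and $n\ge Cd\bar\mu\log^2(d\bar\mu/\delta)$. Draw $z_1,\ldots,z_n$ independently from a log-concave density on $\R^d$ with mean zero. With probability at least $1-\delta$, every labeling with $\mu(X)\le\bar\mu$ has $\theta(X)\le C\log\bar\mu$. For each such labeling, Theorem \ref{thm:main} gives a coreset of size
\[
O\left(d\epsilon^{-2}\log^2\bar\mu\cdot\log^4(d\bar\mu/(\epsilon\delta))\right).
\]
\end{theorem}

Up to logarithms, the condition on $n$ holds whenever a coreset of size $d\bar\mu$ would be smaller than the data. As an example, label the points by a homogeneous linear rule and flip each label independently with probability $q<1/2$. Then $\mu\to(1-q)/q$ as $n\to\infty$. A sample chosen without the labels needs $\Omega(1/q)$ points just to contain a mistake of this rule. Our size is polylogarithmic in $1/q$.

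\begin{proof}
Both parameters depend only on the column span of $X$, so we may assume that the distribution is isotropic. We use a standard fact \cite{LV07,KLT09}: the projection $\xi$ of an isotropic log-concave vector onto any plane has density at least $c$ on $\{\norm{\xi}_2\le c\}$, and at most $Ce^{-c\norm{\xi}_2}$ everywhere.

Let $\Omega$ be the set of $(\beta,t,\beta',t')$ with $t,t'\ge0$ and $\norm{\beta}_2+t=\norm{\beta'}_2+t'=1$. For a point of $\Omega$ put $\alpha=\norm{\beta-\beta'}_2+t+t'\le2$. For a feature vector $z$ put $a=\langle z,\beta\rangle$ and $a'=\langle z,\beta'\rangle$, and define three functions that do not involve the labels:
\[
g_1=\min_{y=\pm1}\big[(ya+t)^++(ya'+t')^+\big],\qquad g_2=\max_{y=\pm1}\Delta(ya+t,ya'+t'),\qquad g_3=|a|.
\]
Let $\xi$ be the projection of $z$ onto a plane containing $\beta$ and $\beta'$, with first coordinate $\xi_1$ along $\beta$. The density bound gives $\E g_3\ge c\norm{\beta}_2$.

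\smallskip\noindent\textbf{The Loss is Large.} We claim that $\E g_1\ge c\alpha^2$. If $t\ge\alpha/8$, this follows from $g_1\ge(t-|\xi_1|)^+$. The case $t'\ge\alpha/8$ is symmetric. Otherwise $\beta$ and $\beta'$ have length at least $3/4$, and their unit vectors are at distance at least $\alpha-2(t+t')\ge\alpha/2$. So the angle $\chi$ between them is at least $\alpha/2$. The set $\{aa'<0\}$ contains a planar wedge of angle $\chi$. On its middle third, $g_1\ge\min(|a|,|a'|)\ge\frac34\norm{\xi}_2\sin(\chi/3)$. Integrating over $\norm{\xi}_2\le c$ proves the claim.

\smallskip\noindent\textbf{The Disagreement is Small.} Let $e=|a-a'|+t+t'\le\alpha(1+\norm{\xi}_2)$. We always have $g_2\le e$. If $|a|>2e$, then $|ya+t|\ge|a|/2$, so $g_2\le2e^2/|a|$. In either case $g_2\le3\psi_{|a|}(e)$. If $0<\alpha<1/2$, then $|a|\ge|\xi_1|/2$, and therefore
\[
\E g_2\le3\E\frac{\alpha^2(1+\norm{\xi}_2)^2}{\alpha+|\xi_1|/2}\le C\alpha^2\log(4/\alpha).
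\]
For $\alpha\ge1/2$ the same final bound follows from $g_2\le e$, and for $\alpha=0$ we have $g_2=0$. The function $\alpha^2\log(4/\alpha)$ increases on $(0,2]$. Comparing $\alpha^2$ with $1/\bar\mu$, we conclude that
\begin{equation}\label{eq:pop}
\E g_2\le C\log\bar\mu\cdot(\E g_1+1/\bar\mu).
\end{equation}

\noindent\textbf{Passing to the Sample.} Let $\hat\E$ denote the average over $z_1,\ldots,z_n$, and let $\eta=c_0/\bar\mu$ for a small constant $c_0$. Each $g\in\{g_1,g_2,g_3\}$ satisfies $0\le g\le2+|a|+|a'|$, so it has an exponential tail. With $B=C\log(1/\eta)$ and any integer $k\ge2$,
\[
\E g^k\le B^{k-1}\E g+\big(\E g^{2k}\cdot\Pr[g>B]\big)^{1/2}\le k!\,(CB)^{k-1}(\E g+\eta).
\]
By the moment form of Bernstein's inequality, $|\hat\E g-\E g|\le(\E g+\eta)/2$ except with probability $2e^{-cn\eta/B}$. The set $\Omega$ has an $(\eta\delta/\sqrt d)$-net of size $\exp(Cd\log(d\bar\mu/\delta))$, and the assumption on $n$ permits a union bound over it. The scalar function $\Delta$ is $3$-Lipschitz in each argument, so each $g$ is $C(1+\norm{z}_2)$-Lipschitz on $\Omega$. By Markov's inequality, $\hat\E\norm{z}_2\le\sqrt d/\delta$ with probability at least $1-\delta$. Thus, with probability $1-O(\delta)$,
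\begin{equation}\label{eq:unif}
|\hat\E g-\E g|\le\tfrac12\E g+C\eta\qquad\text{on all of }\Omega,\text{ for }g=g_1,g_2,g_3,
\end{equation}
where $C$ does not depend on $c_0$.

Fix a labeling with $\mu\le\bar\mu$. Take $v=X\beta+t\one$ and $v'=X\beta'+t'\one$ in $\V$, with equal nonzero $\ell_1$ norms. After a common scaling and a possible swap, $1=\norm{\beta}_2+t\le\norm{\beta'}_2+t'$. Choose $R\le1$ with $(\beta,t,R\beta',Rt')\in\Omega$, and evaluate $g_1,g_2,g_3$ at this point. Put $\Lambda=(\norm{v^+}_1+\norm{(v')^+}_1)/n$. Then $\Lambda\ge\hat\E g_1$. By Lemma \ref{lem:basic}(a) and \eqref{eq:unif}, also $\Lambda\ge(\hat\E g_3+t)/(4\mu)\ge c/\bar\mu$, provided $c_0$ is small. Lemma \ref{lem:basic}(c), \eqref{eq:pop} and \eqref{eq:unif} now give
\[
\Delta(v,v')/n\le16\,\hat\E g_2\le C\log\bar\mu\cdot(\hat\E g_1+1/\bar\mu)\le C\log\bar\mu\cdot\Lambda.\qedhere
\]
\end{proof}

\appendix
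\section{Lower Bounds in Terms of Imbalance and Disagreement}

Both terms in Theorem \ref{thm:main} are necessary up to logarithmic factors. The bound below holds for every weighted subset of the rows, however it is chosen.

\begin{theorem}[Nice Hinge Function -- Coreset Lower Bound]\label{thm:lb}
Let $2\le\theta_0\le\mu_0$, $K_0=\min\{\sqrt{\mu_0\theta_0},\theta_0^2\}$, $\epsilon\le1/250$ and $d\ge K_0/\epsilon^2$. There is a matrix $X$ with $d$ columns, $\mu(X)=O(\mu_0)$ and $\theta(X)=O(\theta_0)$, for which every $\epsilon$-coreset for any nice hinge function has $\Omega(K_0d/\epsilon^2)$ points.
\end{theorem}
\begin{proof}
Let $q=\lfloor\theta_0\rfloor$ and $K=\min\{q^2,\lfloor\sqrt{\mu_0q}\rfloor\}$. Then $K=\Theta(K_0)$, $q\le K\le q^2$ and $K^2/q\le\mu_0$. Let $k=\lfloor(250\epsilon)^{-2}\rfloor$, $P=Kk$ and $D=d-1-P\ge d/2$. Write $\beta=(R,w,u)\in\R\times\R^P\times\R^D$. We list the rows as linear forms in $\beta$. Within each family the mass is spread uniformly, and $\rho$ ranges over $\{0,1/q,\ldots,1-1/q\}$.
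\begin{center}
\begin{tabular}{l|l|c}
family&forms&total mass\\\hline
main rows&$w_i+u_j-R$, for $i\in[P]$, $j\in[D]$&$1$\\
guards of $w$&$\pm w_i-\rho R$, for $i\in[P]$&$1/q$\\
guards of $u$&$\pm u_j-\rho R$, for $j\in[D]$&$1/q$\\
anchor&$R$&$q/K^2$
\end{tabular}
\end{center}
The masses are rational, so repeating rows realizes them up to a common factor. All norms and divergences below are weighted by mass.

\smallskip\noindent\textbf{The Parameters.} Let $v=X\beta+t\one\in\V$, $\Lambda=\norm{v^+}_1$ and $v_0=X(1,0,0)$, so that $\norm{v_0}_1\le3$. We claim that
\begin{equation}\label{eq:lbray}
\Delta(v,R^+v_0)\le25q\Lambda.
\end{equation}
If $R<0$, let $S=\avg_i|w_i|+\avg_j|u_j|+|R|+t$. The mean of $\rho$ is at least $1/4$, so the guards give $\Lambda\ge S/(8q)$. Also $\Delta(v,0)=\norm{v}_1\le3S$, which gives \eqref{eq:lbray}.

If $R\ge0$, let $\Gamma=\avg_i\psi_R(|w_i|+t)+\avg_j\psi_R(|u_j|+t)$. For $x\ge0$,
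\[
\avg_\rho(x-\rho R)^+\ge\int_0^1(x-\rho R)^+d\rho\ge\psi_R(x)/2,
\]
so the guards give $\Gamma\le4q\Lambda$. By \eqref{eq:subadd} and \eqref{eq:scalar}, the main rows contribute at most $4\Gamma$ to $\Delta(v,Rv_0)$. The guards with $\rho>0$ contribute at most $2\Gamma$, since $\psi_{\rho R}\le q\psi_R$. The anchor and the pairs of guards with $\rho=0$ contribute at most twice their own loss. The total is at most $24q\Lambda+2\Lambda$, which proves \eqref{eq:lbray}.

Lemma \ref{lem:basic}(c), applied through the intermediate point $v_0/\norm{v_0}_1$, turns \eqref{eq:lbray} into $\theta(X)=O(q)$. The anchor gives $R^+\le(K^2/q)\Lambda$. So \eqref{eq:scalar} gives $\norm{v}_1\le25q\Lambda+9R^+=O(\mu_0)\Lambda$, and $\mu(X)=O(\mu_0)$.

\smallskip\noindent\textbf{The Size.} Since $f(sz)/s\to z^+$ as $s\to\infty$, an $\epsilon$-coreset for $f$ is also one for the ReLU. Suppose it has fewer than $PD/2$ points. Let $1+E_{ij}$ be the ratio of the coreset mass of the main row $(i,j)$ to its true mass. At least half of the $E_{ij}$ equal $-1$. Split $[P]$ into $K$ blocks of size $k$, and fix a block $I$ such that at least half of the entries in $I\times[D]$ equal $-1$.

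Let $\alpha=q/K\in[1/q,1]$. For $A\subseteq I$ and $B\subseteq[D]$, consider $\beta=(1,\one_A,\alpha\one_B)$. A main row has ReLU loss $\alpha$ if $(i,j)\in A\times B$, and zero otherwise. The four families have total loss at most
\[
\frac\alpha K+\frac1{qK}+\frac{2\alpha^2}{q}+\frac q{K^2}\le\frac{5\alpha}K.
\]
So the signed error $e(A,B)$ of the coreset at $\beta$ is at most $5\epsilon\alpha/K$ in absolute value. In $e(A,B)-e(A,\emptyset)-e(\emptyset,B)+e(\emptyset,\emptyset)$ the guards and the anchor cancel, leaving $\frac{\alpha}{PD}\sum_{A\times B}E_{ij}$. Hence $|\sum_{A\times B}E_{ij}|\le20\epsilon kD$ for all $A$ and $B$. Splitting rows and columns by sign, every $\sigma\in\{-1,1\}^I$ satisfies
\[
\sum_{j=1}^D\Big|\sum_{i\in I}\sigma_iE_{ij}\Big|\le80\epsilon kD.
\]
Let $n_j\le k$ count the entries $-1$ in column $j$ of the block. Khintchine's inequality states that $\E|\langle\sigma,x\rangle|\ge\norm{x}_2/\sqrt2$ for uniform signs. So the left side has mean at least $\sum_j\sqrt{n_j/2}\ge\sum_jn_j/\sqrt{2k}\ge D\sqrt{k/8}$. This forces $\sqrt k\ge1/(227\epsilon)$, contrary to the choice of $k$. Every coreset therefore has at least $PD/2=\Omega(K_0d/\epsilon^2)$ points.
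\end{proof}

\end{document}
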